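# Optimal scaling over all exact MCMC algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimal scaling theory finds the cost of a given MCMC algorithm in high dimension. We find the least cost attainable by any algorithm that leaves its target exactly invariant. The targets are changes of measure from a Gaussian whose log-density ratio has Hessian norm at most $\delta\le 1/2$, and cost is the number of evaluations of this function and its gradient. We prove that there are targets on which an exact algorithm, even when started in equilibrium, travels a distance of at most $C\delta^{-1/2}d^{1/4}\log d$ per evaluation. No reversibility, accept-reject step or form of proposal is assumed. An explicit exact algorithm attains this bound up to logarithmic factors. Hence the optimal cost per unit of expected squared jump size is $1+(\delta^2d)^{1/4}$, up to such factors. The exponent $1/4$ associated with hybrid Monte Carlo is therefore a barrier for all exact MCMC, although approximate sampling of the same targets is known to have subpolynomial cost.

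## 1. Introduction

Let the target be a change of measure from a Gaussian reference $\tilde\pi=\mathrm N(A^{-1}b,A^{-1})$ on $\mathbb R^d$,

$$\frac{\mathrm d\pi_\phi}{\mathrm d\tilde\pi}(x)\propto \exp(-\phi(x)).\tag{1.1}$$

An MCMC algorithm takes a state $x$, evaluates $\phi$ and $\nabla\phi$ at some number $N$ of points, and returns a state $x'$. We call it *exact* if $x\sim\pi_\phi$ implies $x'\sim\pi_\phi$. Its efficiency is commonly measured by $J/\mathrm E[N]$, where

$$J=d^{-1}\,\mathrm E|x'-x|^2\tag{1.2}$$

is the expected squared jump size per coordinate in equilibrium.

On smooth product targets the efficiency has order $d^{-1}$ for random-walk Metropolis [2], $d^{-1/3}$ for the Metropolis-adjusted Langevin algorithm (MALA) [3], and $d^{-1/4}$ for hybrid Monte Carlo (HMC) [4]. Higher-order proposals do better still on such targets [5]. Norton and Fox [1] place Langevin and Hamiltonian proposals for (1.1) in a single autoregressive class. They give conditions for dimension independence in the sense of [6], and show that a 4-norm of frequencies governs the cost of HMC on Gaussians.

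Widening the class of proposals raises a further question. How efficient can an exact algorithm be when no restriction is placed on its form?

The known polynomial lower bounds for well-conditioned log-concave targets concern particular algorithms. For example, the worst-case cost of MALA from a warm start has order $d^{1/2}$ [7, 8]; see [9] for HMC. Bounds that apply to every algorithm are much smaller: order $\log d$ in [10] and $\exp(c(\log d)^{1/3})$ in [11]. These hold for approximate sampling, where a polynomial bound is impossible. Indeed, $C_\epsilon d^\epsilon$ evaluations give total variation error $1/10$ when the mode is known and the condition number is at most two [12].

We show that exactness changes the answer. Suppose the Hessian of $\phi$, relative to $A$, has norm at most $\delta\le1/2$, and put

$$K=(\delta^2d)^{1/4}.$$

Up to logarithmic factors, the largest jump size that an exact algorithm can guarantee with $n$ evaluations is $\min\{1,n^2/K^2\}$. The upper bound on jump size is Theorem 3.1 and Corollary 3.2, and the matching algorithm is in Theorem 4.1. To our knowledge this is the first polynomial lower bound on the cost of all exact MCMC algorithms for well-conditioned log-concave targets.

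The proof of Theorem 3.1 uses a rank argument due to Vybíral [14], developed for lower bounds on numerical integration. The algorithm builds on the proximal bouncy particle sampler of Chen, Chewi, Lu and Zhang [13], which has cost $d^{1/4}$ up to logarithms. Their implementation caps a bounce rate and so is approximate. We keep their geometry and obtain exactness from function values.

Section 2 defines the model. Section 3 states the bounds for all exact algorithms, and Section 4 gives the matching algorithm. Examples are in Section 5 and limitations are discussed in Section 6. The two main theorems are proved in the appendix.

### 1.1. Notation

The standard Gaussian measure is $\gamma$, $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ is the operator norm, and $a\wedge b=\min\{a,b\}$. The letters $c$ and $C$ denote positive absolute constants that may change between lines. Numbered constants stay fixed.

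## 2. Exact algorithms

We charge nothing for linear algebra with $A$. After the transformation $x\mapsto A^{1/2}(x-A^{-1}b)$ we may therefore take $\tilde\pi=\gamma$, and all distances refer to these coordinates. For $0<\delta\le1/2$ define

$$\mathcal F=\{\phi\in C^2(\mathbb R^d):\ \|\nabla^2\phi(x)\|\le\delta\text{ for all }x\}.$$

The potential $V(x)=|x|^2/2+\phi(x)$ has Hessian between $I/2$ and $3I/2$. We use three standard consequences [20]:

- The covariance of $\pi_\phi$ lies between $2I/3$ and $2I$.
- $\mathrm E|\nabla V|^2=\mathrm E\,\Delta V\le 3d/2$.
- A 1-Lipschitz function exceeds its mean by $t$ with probability at most $e^{-t^2/4}$.

An *algorithm* receives $x$ and a random seed $\omega$. It chooses points $z_1=x,z_2,\dots$ and is told $(\phi(z_i),\nabla\phi(z_i))$ after each choice. After a finite, possibly random, number $N\ge1$ of these *evaluations* it returns $x'$. All its decisions are measurable functions of $x$, $\omega$ and the earlier answers. We may assume that it never repeats a point.

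The algorithm is *exact* if $x\sim\pi_\phi$ implies $x'\sim\pi_\phi$ for every $\phi\in\mathcal F$. We write $\mathrm P_\phi$ for probabilities when $x\sim\pi_\phi$.

This definition covers chains with momenta or other auxiliary variables. Suppose a chain preserves $\pi_\phi\otimes\nu$, where $\nu$ does not depend on $\phi$. Drawing the auxiliary variable from $\nu$, running any fixed number of steps and returning the position is then an exact algorithm.

## 3. Bounds for every exact algorithm

### 3.1. Distance travelled per evaluation

**Theorem 3.1.** *For $d\ge C$ and $0<\delta\le1/2$ there is a probability measure $\mathfrak m$ on $\mathcal F$ such that every exact algorithm satisfies*

$$\int \mathrm P_\phi\Big(|x'-x|>C\,N\,\delta^{-1/2}d^{1/4}\log d\Big)\,\mathfrak m(\mathrm d\phi)\le d^{-4}.$$

*Moreover, $\mathfrak m$-almost every $\phi$ vanishes near the origin, so the mode of the target is known.*

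The idea is as follows. If an algorithm moves far with few evaluations, then many spherical shells around $x'$ contain no evaluation point. We can raise $\phi$ near $x'$ by a staircase that climbs only within those shells. This changes the values the algorithm sees but none of the gradients.

Exactness for the raised target forces the flow of probability into $x'$ to be very small. We choose a random $\phi$ for which the altered values are too plausible to permit so strong a reaction. The flow was therefore already small for the original target.

### 3.2. Expected squared jump size and autocorrelation

**Corollary 3.2.** *For $d\ge C$ and every exact algorithm there is $\phi\in\mathcal F$ such that*

$$J\le C\,\mathrm E\Big[1\wedge\frac{N^2\log^2d}{K^2}\Big].\tag{3.1}$$

*In particular $J/\mathrm E[N]\le C(\log d)/K$. If $N\le n$, then $J\le Cn^2(\log d)^2/K^2$.*

*Proof.* Take any $\phi$ for which the event in Theorem 3.1 has probability at most $d^{-3}$, and note that $\delta^{-1/2}d^{1/4}=\sqrt d/K$. Since $x$ and $x'$ both have law $\pi_\phi$, concentration gives $\mathrm P_\phi(|x'-x|>C\sqrt d)\le e^{-d}$ and $\mathrm E|x'-x|^4\le Cd^2$. By Cauchy–Schwarz, the two exceptional events contribute at most $Cd^{-3/2}$ to $J$. This is absorbed in (3.1) because $K^2\le\sqrt d$. The bound on efficiency follows from $1\wedge u^2\le u$. ∎

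A nonreversible chain could make small jumps and still decorrelate quickly. The next result bounds the autocorrelation at every lag.

**Corollary 3.3.** *Let $d\ge C$. Suppose a chain, possibly with auxiliary variables as in Section 2, is exact and uses on average at most $\bar n\ge1$ evaluations per step for every $\phi\in\mathcal F$. Then there is $\phi\in\mathcal F$ such that, in equilibrium,*

$$\frac{\operatorname{tr}\operatorname{Cov}(x_0,x_k)}{\operatorname{tr}\operatorname{Cov}(x_0,x_0)}\ge1-\frac{C\,k\,\bar n\log d}{K}\qquad\text{for all }k\ge1.$$

*Proof.* For $k>d$ the right side is below $-1$. Apply Theorem 3.1 to the $k$-step algorithm for each $k\le d$ and add the bounds. This gives one $\phi$ for which all these exceptional probabilities are at most $d^{-3}$, so (3.1) holds for each $k\le d$. The left side equals $1-\mathrm E|x_k-x_0|^2/(2\operatorname{tr}\operatorname{Cov}(x_0,x_0))$, and the trace is at least $2d/3$. ∎

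Thus $cK/\log d$ evaluations are needed before the average autocorrelation of the coordinates falls below $1/2$. The same number is needed before the transition operator contracts mean-zero functions in $L^2$ by a factor $1/2$.

## 4. An exact algorithm that attains the bound

Fix a small absolute constant $c_0$ and set

$$h=c_0\Big(1\wedge\frac1{K\sqrt{\log d}}\Big),\qquad \eta=\frac h{\sqrt{1+h^2}}.$$

The algorithm draws $v\sim\gamma$, repeats the following step $L$ times, and returns the position.

1. Put $y=x+hv$.
2. Move $x$ to $x^+$ by the update below, which preserves the conditional law of $x$ given $y$.
3. Put $v^+=(x^+-y)/h$.

Each step preserves $\pi_\phi\otimes\gamma$. Indeed $(x^+,(y-x^+)/h)$ has this law, and $\gamma$ is symmetric.

To define the update, write $x=\hat y+\eta q$ with $\hat y=y-\eta^2\nabla V(y)$. Given $y$, the density of $q$ is proportional to $\exp(-|q|^2/2-\psi(q))$, where

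$$\psi(q)=\phi(\hat y+\eta q)-\eta\,\nabla\phi(y)^Tq.$$

If the update returns $q^+=-q+e$, then

$$v^+=v-\frac{2\eta^2}{h}\nabla V(y)+\frac\eta h\,e,\qquad x^+=x+h(v+v^+).\tag{4.1}$$

This is a leapfrog-type step with a correction $e$. We need an exact update for which $e$ is small.

**Paths.** Let $M=d^2$ and $m=\lceil\log d\rceil$. Draw $p\sim\gamma$ and put $w_0=(q,p)$. For $w=(q,p)$ write $\psi(w)=\psi(q)$ and $\bar w=(q,-p)$. Define

$$R(q,p)=\big(q\cos\tfrac\pi M+p\sin\tfrac\pi M,\ p\cos\tfrac\pi M-q\sin\tfrac\pi M\big),\qquad F(q,p)=\big(q,\ p-2(u^Tp)u\big).$$

Here $u=u(q)=\nabla\psi(q)/|\nabla\psi(q)|$, with $u=0$ where the gradient vanishes. A set $B\subset\{1,\dots,M-1\}$ of bounce times determines a path $w_1,\dots,w_M$: put $w_j=FRw_{j-1}$ if $j\in B$, and $w_j=Rw_{j-1}$ otherwise.

**Bounce times.** Let $i$ be the latest bounce time, initially $0$. Define $G_M=0$ and

$$G_j=\exp\Big(-\frac{j-i}M-\frac{\psi(R^{j-i}w_i)-\psi(w_i)}2\Big),\qquad i\le j<M.\tag{4.2}$$

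Draw $\xi$ uniformly from $(0,1)$ and bisect the integer interval $[i,M]$. At a midpoint $j$, keep the upper half if $G_j\ge\xi$ and the lower half otherwise. When the interval has length one, output its upper endpoint. Stop if this is $M$. Otherwise add it to $B$ and repeat.

The values of $\xi$ that give any prescribed output form an interval determined by $O(\log M)$ of the numbers $G_j$. This holds whether or not $G_j$ is monotone. So for any $B$ and $w_0$, the probability $Q(B\mid w_0)$ of producing $B$ can be computed with $O((|B|+1)\log M)$ evaluations.

**Acceptance.** Reject as soon as $|B|>m$. Otherwise accept the position component of $w_M$ as $q^+$ with probability

$$1\wedge\frac{e^{-\psi(w_M)}\,Q(M-B\mid\bar w_M)}{e^{-\psi(w_0)}\,Q(B\mid w_0)},\tag{4.3}$$

where $M-B=\{M-j:j\in B\}$. On rejection put $q^+=q$.

The maps $R$ and $F$ preserve volume and $|w|$, and $(w_0,B)\mapsto(\bar w_M,M-B)$ is an involution. Hence (4.3) is a Metropolis–Hastings rule for a deterministic involution [18], and the update preserves the law of $q$. It uses at most $C\log^2d$ evaluations.

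Steps 1–3 and the conditional half-turn come from [13], which adapts the boomerang dynamics of [15]. Event times are found from energy differences in [16], and approximate event paths are given a Metropolis correction in [17]. The particular choice (4.2) makes the integrated bounce rate telescope. This lets us use a grid of $d^2$ times while evaluating $\phi$ at only $O(\log^2d)$ of them.

**Theorem 4.1.** *Let $d\ge C$, $0<\delta\le1/2$ and $n\ge C\log^2d$. For a suitable $L$, this algorithm is exact, has $N\le n$, and satisfies*

$$J\ge c\Big(1\wedge\frac{n^2}{K^2\log^5d}\Big)\qquad\text{for every }\phi\in\mathcal F.$$

Together with Corollary 3.2, this gives

$$\frac{cK}{\log d}\ \le\ \inf_{\text{exact algorithms}}\ \sup_{\phi\in\mathcal F}\ \frac{\mathrm E[N]}{J}\ \le\ C(1+K)\log^{5/2}d.\tag{4.4}$$

## 5. Examples

### 5.1. Langevin and autoregressive proposals

Consider any Metropolis–Hastings algorithm that uses a bounded number of evaluations per iteration. This includes MALA and all the autoregressive proposals of [1], with any preconditioner and any number of inner steps. Corollary 3.2 gives a target with

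$$J\le \frac{C\log^2d}{\delta\sqrt d}.$$

For a reversible chain, a function with lag-one autocorrelation $\rho$ has integrated autocorrelation time at least $(1+\rho)/(1-\rho)$, by Jensen's inequality for its spectral measure. So some coordinate has integrated autocorrelation time at least $c\,\delta\sqrt d/\log^2d-1$. The worst-case exponent $1/2$ of MALA cannot be improved by any reversible exact chain on $\mathbb R^d$ with bounded cost per step.

### 5.2. Hybrid Monte Carlo and nonreversible methods

Corollary 3.3 applies to Metropolis-adjusted HMC with any fixed mass matrix, any gradient-based integrator, and any valid rule for the integration time. It also applies to partial momentum refreshment, to delayed rejection, and to exactly simulated piecewise deterministic samplers. For fixed $\delta$, each needs $c_\delta d^{1/4}/\log d$ evaluations to decorrelate on some target in $\mathcal F$.

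### 5.3. Dimension independence and the 4-norm

In inverse problems the curvature of $\phi$ usually decays along a sequence of directions. Let $1/2\ge\lambda_1^2\ge\dots\ge\lambda_d^2>0$ and $\Lambda=\operatorname{diag}(\lambda_i^2)$. Define

$$\mathcal F_\Lambda=\{\phi\in C^2(\mathbb R^d):\ |\nabla^2\phi(x)z|\le|\Lambda z|\text{ for all }x,z\}.$$

So that easy coordinates do not hide difficult ones, measure jump size by

$$J_*=\min_{k\le d}\frac1k\sum_{i\le k}\mathrm E(x_i'-x_i)^2.$$

**Corollary 5.1.** *Let $d\ge2$ and $\|\lambda\|_4=(\sum_i\lambda_i^4)^{1/4}$. Over algorithms that are exact on $\mathcal F_\Lambda$,*

$$\frac{c\,\|\lambda\|_4}{\log^{5/4}d}\ \le\ \inf\ \sup_{\phi\in\mathcal F_\Lambda}\frac{\mathrm E[N]}{J_*}\ \le\ C(1+\|\lambda\|_4)\log^{7/2}d.$$

*Proof.* The class $\mathcal F_\Lambda$ contains every $C^2$ function of the first $k$ coordinates with Hessian norm at most $\lambda_k^2$. Treating the other coordinates as part of the seed gives an exact algorithm on $\mathbb R^k$. By Corollary 3.2 the cost is at least $c(k\lambda_k^4)^{1/4}/\log d$. For bounded $k$ this holds trivially, since $N\ge1$ and $J_*\le8$. Now use $\sum_k\lambda_k^4\le(1+\log d)\max_k k\lambda_k^4$.

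For the upper bound, update in turn the blocks $\{1\}$ and $\{i\le d:2^j<i\le2^{j+1}\}$, $j\ge0$, each conditionally on the rest. Every block has its own value of $K$ at most $\|\lambda\|_4$. Theorem 4.1 gives average squared jump at least $c$ in that block with $C(1+\|\lambda\|_4)\log^{5/2}d$ evaluations. For blocks of bounded size, one random-walk Metropolis step does the same. There are $O(\log d)$ blocks, and those contained in $\{1,\dots,k\}$ cover at least half of it. ∎

In [1] the 4-norm involves the frequencies of a preconditioned Gaussian and describes HMC. Here it involves the frequencies allowed to $\phi$ and describes the best exact algorithm. For example, if $\lambda_i^2$ has order $i^{-\alpha}$ with $0\le\alpha<1/2$, the optimal cost is $d^{(1-2\alpha)/4}$ up to logarithms. No exact algorithm is then dimension independent, even with free access to $A^{-1/2}$.

## 6. Discussion

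For $\delta=1/3$ the hard targets of Theorem 3.1 have condition number at most two and a known mode. By [12] they can be sampled approximately with $d^{o(1)}$ evaluations. An exact chain needs $d^{1/4-o(1)}$ evaluations to move away from a perfect sample that it has been given. Exact invariance therefore has a polynomial price, and (4.4) identifies it.

These are worst-case results over a class on which the algorithm must be exact. They do not conflict with better rates on Gaussian or smooth product targets. They do not cover oracles that return full Hessians. Auxiliary variables whose equilibrium law depends on $\phi$ are covered only if the cost of drawing them is counted. Some such condition is necessary, since an auxiliary variable could otherwise store $\phi$ itself.

The lower bound on cost holds for autocorrelation and relaxation times, whereas Theorem 4.1 is proved only for jump size. We have not optimized the logarithmic factors. The optimal joint dependence on dimension and on a large condition number is not determined here.

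## Appendix A. Proofs of Theorems

### A.1. Proof of Theorem 3.1

Set

$$a=24\log d,\qquad \sigma=C_1\log d,\qquad s=C_2\,\delta^{-1/2}d^{1/4}\log d.$$

We choose $C_1$ large, then $C_2$ large, and then take $d$ large. We will bound the probability that $|x'-x|>4sN$. If $s\ge\sqrt d$, the point mass at $\phi=0$ works, because $\gamma(|x|>2\sqrt d)\le e^{-d/2}$. So assume $1\le s<\sqrt d$.

Let $j_*$ be the least integer with $2^{j_*}\ge\sqrt d/s$. For integers $j\le j_*$, including negative ones, put

$$\theta_j=2^js^2,\qquad \sigma_j=\sigma\,(2^j\wedge2^{3j/2}).$$

Let $U_j$ be independent centred Gaussian fields on $\mathbb R^d$ with covariances $\exp(-|z-z'|^2/(4\theta_j))$.

Let $D=\{\sqrt d/2\le|z|\le2\sqrt d\}$. Choose a smooth radial cutoff $0\le\chi\le1$ that equals one on $D$ and vanishes for $|z|\le\sqrt d/4$ and $|z|\ge3\sqrt d$. We may take its derivatives of order $r\le3$ to be $O(d^{-r/2})$. Define

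$$U=\sum_{j\le j_*}\sigma_jU_j,\qquad \phi=\chi U.$$

We need three lemmas. The first shows that $\phi$ is admissible.

**Lemma A.1.** *The field $U$ has a $C^2$ version and $\operatorname{Var}U(z)\le\sqrt d$. The event $\Omega=\{\sup_z\|\nabla^2\phi(z)\|\le\delta/2\}$ has probability at least $1-e^{-d}$.*

*Proof.* A derivative of $U_j$ of order $r\le3$ along unit vectors has variance at most $C\theta_j^{-r}$. Summing over $j$, for a unit vector $e$,

$$\operatorname{Var}U\le\frac{C\sigma^2d}{s^2},\qquad \operatorname{Var}\partial_eU\le\frac{C\sigma^2\sqrt d}{s^3},\qquad \operatorname{Var}\partial_e^2U\le C\tau^2,\quad\text{where }\tau^2=\frac{\sigma^2\log d}{s^4}.$$

The first bound is at most $\sqrt d$ for large $C_2$. Also

$$\mathrm E|\partial_e^2U(z)-\partial_e^2U(z')|^2\le C\sum_j\frac{\sigma_j^2}{\theta_j^2}\,\frac{|z-z'|}{\sqrt{\theta_j}}\le C\tau^2|z-z'|.$$

Kolmogorov's criterion gives the $C^2$ version.

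Let $X(z,e)=\partial_e^2\phi(z)$ for $|z|\le3\sqrt d$ and $|e|=1$. The product rule and $s\le\sqrt d$ give

$$\operatorname{Var}X\le C\tau^2,\qquad \mathrm E|X(z,e)-X(z',e')|^2\le C\tau^2(|z-z'|+|e-e'|).$$

So for $\epsilon\le1$, the index set is covered by $(C\sqrt d/\epsilon^2)^{2d}$ balls of radius $\epsilon\tau$ in the $L^2$ metric of $X$. Dudley's entropy bound [19, Thm. 1.3.3] gives $\mathrm E\sup|X|\le C\tau\sqrt{d\log d}$. By the Borell–TIS inequality [19, Thm. 2.1.1], the supremum exceeds its mean by $t$ with probability at most $\exp(-ct^2/\tau^2)$. Hence, with probability at least $1-e^{-d}$,

$$\sup|X|\le C\tau\sqrt{d\log d}=CC_1\delta/C_2^2\le\delta/2.\qquad∎$$

Call $\ell(f)=\sum_{i=1}^n\big(\alpha_if(z_i)+\beta_i^T\nabla f(z_i)\big)$ an *$n$-point functional*. Let $H_\theta$ denote convolution with $\mathrm N(0,\theta I)$. The second lemma adapts the rank argument of [14] to include gradients.

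**Lemma A.2.** *Let $W$ be a centred Gaussian field on $\mathbb R^r$ with covariance $\exp(-|z-z'|^2/(4\theta))$. For every $n$-point functional $\ell$ and bounded measurable $b$,*

$$|\ell(H_\theta b)|^2\le2n\,\|b\|_\infty^2\operatorname{Var}\ell(W).$$

*Proof.* Let $\zeta_z\in L^2(\mathbb R^r)$ be the square root of the $\mathrm N(z,\theta I)$ density, and let $\Pi_z=\zeta_z\otimes\zeta_z$. With $b$ acting by multiplication,

$$\operatorname{tr}(\Pi_z\Pi_{z'})=e^{-|z-z'|^2/(4\theta)},\qquad \operatorname{tr}(b\,\Pi_z)=H_\theta b(z).$$

Apply $\ell$ to $z\mapsto\Pi_z$ to obtain an operator $T$. Then $\|T\|_{\mathrm{HS}}^2=\operatorname{Var}\ell(W)$ and $\operatorname{tr}(bT)=\ell(H_\theta b)$. The range of $T$ lies in the span of the $2n$ vectors $\zeta_{z_i}$ and $\beta_i^T\nabla_z\zeta_{z_i}$. Its trace norm is therefore at most $\sqrt{2n}\,\|T\|_{\mathrm{HS}}$. ∎

Fix a smooth nonincreasing function $S$ with $S=1$ on $(-\infty,0]$ and $S=0$ on $[1,\infty)$. Let $1\le n\le\sqrt d/s$, let $I\subset\{n,\dots,3n-1\}$ have $n$ elements, and let $\bar z\in\mathbb R^d$. Define the staircase

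$$g(z)=a\sum_{i\in I}S\big(|z-\bar z|/s-i\big).\tag{A.1}$$

It equals $an$ when $|z-\bar z|\le ns$ and vanishes when $|z-\bar z|\ge3ns$. At each radius at most one summand varies. So its radial derivative of order $r$ is at most $Ca/s^r$ in size, for $1\le r\le4$. Using $ns\le\sqrt d$, we obtain

$$\|\nabla^2(\chi g)\|\le Ca/s^2\le\delta/2.\tag{A.2}$$

The third lemma bounds the effect of the staircase on the law of $n$ evaluations.

**Lemma A.3.** *Let $z_1,\dots,z_n$ be distinct, and let $\Sigma$ be the covariance matrix of $(U(z_i),\nabla U(z_i))_{i\le n}$. Then $\Sigma$ is invertible, and the vector $t=(g(z_i),\nabla g(z_i))_{i\le n}$ satisfies*

$$t^T\Sigma^{-1}t\le an/2.$$

*Proof.* The field has a positive spectral density, so $\Sigma$ is invertible. Moreover $t^T\Sigma^{-1}t$ is the supremum of $\ell(g)^2/\operatorname{Var}\ell(U)$ over nonzero $n$-point functionals at these points.

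Fix such an $\ell$. Restrict all functions to an affine subspace of dimension $r\le2n$ that contains $\bar z$, the points $z_i$ and the directions $\beta_i$. This changes neither $\ell(g)$ nor $\ell(U)$. The operators $H_\theta$ and $\Delta$ below act in this subspace.

In the radial variable $\rho$ we have $\Delta=\partial_\rho^2+(r-1)\rho^{-1}\partial_\rho$. Wherever $g$ varies, $\rho\ge ns$, and so $(r-1)/\rho\le2/s$. It follows that

$$\|\Delta g\|_\infty\le Ca/s^2,\qquad\|\Delta^2g\|_\infty\le Ca/s^4.$$

Put $E_\theta=2H_\theta-H_{2\theta}$. Then $E_\theta g\to g$ in $C^1$ as $\theta\to0$, and

$$E_\theta-E_{2\theta}=H_\theta(2+H_\theta)(1-H_\theta)^2.$$

Telescoping gives $g=\sum_{j\le j_*}H_{\theta_j}b_j$ in $C^1$, where

$$b_{j_*}=(2-H_{\theta_{j_*}})g,\qquad b_j=(2+H_{\theta_j})(1-H_{\theta_j})^2g\quad(j<j_*).$$

We have $\|(1-H_\theta)f\|_\infty\le\frac\theta2\|\Delta f\|_\infty$ and $\|g\|_\infty=an\le a2^{j_*}$. Hence $\|b_j\|_\infty\le Ca\,(2^j\wedge4^j)$ for all $j\le j_*$.

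Lemma A.2, Cauchy–Schwarz and independence of the $U_j$ now give

$$\frac{\ell(g)^2}{\operatorname{Var}\ell(U)}\le2n\sum_{j\le j_*}\frac{\|b_j\|_\infty^2}{\sigma_j^2}\le\frac{Cna^2\log d}{\sigma^2}\le\frac{an}2,$$

provided $C_1$ is large. ∎

*Proof of Theorem 3.1.* We proceed in five steps.

**Step 1: the measure $\mathfrak m$.** Let $Z=\int e^{-\phi}\,\mathrm d\gamma$ and $\bar Z=\mathrm EZ\ge1$. Lemma A.1 gives $\mathrm Ee^{-2\phi(z)}\le e^{2\sqrt d}$ for each $z$. By Cauchy–Schwarz and $\gamma(D^c)\le e^{-cd}$,

$$\mathrm E[Z;\Omega^c]\le e^{-d/3},\qquad \mathrm E\int_{D^c}e^{-\phi}\,\mathrm d\gamma\le e^{-cd}.\tag{A.3}$$

Let $\mathfrak m$ be the law of $\phi$ reweighted by $Z1_\Omega$. The normalizing constant is at least $\bar Z/2$.

From now on, $\mathrm E$ is taken over independent $U$, $\omega$ and $x\sim\gamma$. For any event $\mathcal E$ concerning the run,

$$\int\mathrm P_\phi(\mathcal E)\,\mathfrak m(\mathrm d\phi)\le\frac2{\bar Z}\,\mathrm E\big[e^{-\phi(x)};\mathcal E\cap\Omega\big].\tag{A.4}$$

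By (A.3), the event $x\notin D$ contributes at most $2e^{-cd}$. By exactness, so does $x'\notin D$. It remains to consider

$$\mathcal E_n=\{N=n,\ x,x'\in D,\ |x'-x|>4ns\},$$

which is empty unless $n\le\sqrt d/s$.

**Step 2: patterns.** Partition $D$ into finitely many Borel cells, each lying within distance $s$ of a chosen centre. On $\mathcal E_n$, let $\bar z$ be the centre of the cell containing $x'$. The *pattern* of the run is $k=(k_1,\dots,k_n)$, where

$$k_i=3n\wedge\lfloor|z_i-\bar z|/s\rfloor.$$

There are at most $(3n+1)^n\le d^n$ patterns. Each has $k_1=3n$, because $|x-\bar z|>4ns-s$. Let $\mathcal E_{n,k}$ be the part of $\mathcal E_n$ with pattern $k$.

Fix $n$ and $k$. Choose a set $I\subset\{n,\dots,3n-1\}$ of $n$ integers that do not occur among the $k_i$. For each cell, let $g$ be the staircase (A.1) with this set $I$ and that cell's centre. On a run in $\mathcal E_{n,k}$ that ends in the cell,

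$$g(z_i)=t_i:=a\,\#\{r\in I:r>k_i\},\qquad\nabla g(z_i)=0.\tag{A.5}$$

The numbers $t_i$ depend only on the pattern, and $t_1=0$. Also $g=an$ throughout the cell.

**Step 3: shifted answers.** Regard the oracle as returning $(U(z_i),\nabla U(z_i))$, from which the algorithm's answers are computed by the product rule. Define two further experiments, with expectations $\mathrm E_+$ and $\mathrm E_-$. In them the $i$th answer, for $i\le n$, is

$$\big(U(z_i)\pm t_i,\ \nabla U(z_i)\big).$$

Given $x$ and $\omega$, the evaluation points and the event $\mathcal E_{n,k}$ are the same functions of the received answers in all three experiments. So is the weight $e^{-\phi(x)}$, since $t_1=0$.

Multiplying successive conditional densities shows that, on $\{N=n\}$, the vector $Y$ of answers has density

$$f_0(Y)=\mathrm N(Y;0,\Sigma)\qquad\text{or}\qquad f_\pm(Y)=\mathrm N(Y;\pm t,\Sigma),$$

respectively. Here $t=(t_i,0)_{i\le n}$, and $\Sigma$ is the covariance matrix at the evaluation points determined by $Y$. These densities satisfy

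$$f_0^2=f_+f_-\exp(t^T\Sigma^{-1}t).$$

On $\mathcal E_{n,k}$ the exponent is at most $an/2$, by (A.5) and Lemma A.3. Since $\mathrm E_-[e^{-\phi(x)}]=\bar Z$, Cauchy–Schwarz gives

$$\mathrm E\big[e^{-\phi(x)};\mathcal E_{n,k}\big]\le e^{an/4}\,\bar Z^{1/2}\,\mathrm E_+\big[e^{-\phi(x)};\mathcal E_{n,k}\big]^{1/2}.\tag{A.6}$$

**Step 4: exactness.** Fix a realization of $U$ in $\Omega$ and a cell $\mathcal C$, with its staircase $g$. By (A.2), the function $\phi'=\chi(U+g)$ belongs to $\mathcal F$.

Suppose a run of the $+$ experiment lies in $\mathcal E_{n,k}$ and ends in $\mathcal C$. By (A.5), every answer it received was the true answer for $\phi'$. By induction on the evaluations, it is the run of the algorithm on $\phi'$ with the same $x$ and $\omega$. It also has $\phi'(x)=\phi(x)$. Exactness for $\phi'$ therefore gives

$$\mathrm E_+\big[e^{-\phi(x)};\ \mathcal E_{n,k},\ x'\in\mathcal C\ \big|\ U\big]\le\int_{\mathcal C}e^{-\phi'}\mathrm d\gamma=e^{-an}\int_{\mathcal C}e^{-\phi}\,\mathrm d\gamma.$$

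Summing over the cells gives at most $e^{-an}Z$. Off $\Omega$ we use the trivial bound $Z$. By (A.3) and $an\le d/3$,

$$\mathrm E_+\big[e^{-\phi(x)};\mathcal E_{n,k}\big]\le e^{-an}\bar Z+e^{-d/3}\le2e^{-an}\bar Z.\tag{A.7}$$

**Step 5: summation.** Combining (A.6) and (A.7),

$$\mathrm E\big[e^{-\phi(x)};\mathcal E_{n,k}\big]\le\sqrt2\,\bar Ze^{-an/4}=\sqrt2\,\bar Z\,d^{-6n}.$$

Sum over patterns and over $n$, and apply (A.4). The averaged probability that $|x'-x|>4sN$ is at most

$$2\sqrt2\sum_{n\ge1}d^{-5n}+4e^{-cd}\le d^{-4}.\qquad∎$$

### A.2. Proof of Theorem 4.1

Exactness and the cost per step were established in Section 4. We first bound the correction in (4.1).

**Lemma A.4.** *If $c_0$ is small and $d$ is large, then $\mathrm E|e|\le C\log^2d$ in equilibrium.*

*Proof.* We have $|\nabla V(y)|\le|\nabla V(x)|+\frac32h|v|$ and $q=-(h/\eta)v+\eta\nabla V(y)$. By concentration, outside an event of probability $Ce^{-cd}$,

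$$|\nabla V(y)|\le3\sqrt d\qquad\text{and}\qquad|w_0|\le4\sqrt d.$$

Fix $y$ satisfying the first inequality. For $|q|\le4\sqrt d$,

$$|\nabla\psi(q)|=\eta\,|\nabla\phi(\hat y+\eta q)-\nabla\phi(y)|\le\varepsilon:=7\delta h^2\sqrt d\le\frac{7c_0^2}{\log d}.$$

Also $\|\nabla^2\psi\|\le\delta h^2$. Along the continuous rotation of any $w$ with $|w|\le4\sqrt d$, the second derivative of $\psi$ therefore satisfies

$$|p^T\nabla^2\psi\,p-q^T\nabla\psi|\le\sqrt d.\tag{A.8}$$

**Good starting points.** Call $w=(q,p)$ *tame* if $|u(q)^Tp|\le4\log d$. Call $w_0$ *good* if $|w_0|\le4\sqrt d$ and $R^iw_j$ is tame for all $i$, all $j$ and every $B$ with $|B|\le m$.

For fixed $i$, $j$ and $B$, the map $w_0\mapsto R^iw_j$ preserves $\gamma\otimes\gamma$. Since $R^{2M}$ is the identity, a union bound shows that some tameness condition fails with $\gamma\otimes\gamma$-probability at most

$$CM^{m+2}e^{-8\log^2d}\le e^{-5\log^2d}.$$

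To transfer this to the conditional law of $w_0$, extend $\psi$ from the ball of radius $4\sqrt d$ to an $\varepsilon$-Lipschitz function $\tilde\psi$. Subtract a constant from both so that $\int\tilde\psi\,\mathrm d\gamma=0$. Gaussian concentration gives $\int e^{-2\tilde\psi}\mathrm d\gamma\le e^{2\varepsilon^2}$ and $\int e^{-\psi}\mathrm d\gamma\ge c$. By Cauchy–Schwarz, the conditional probability that $|w_0|\le4\sqrt d$ but $w_0$ is not good is at most $1/d$.

**Number of bounces.** Let $w_0$ be good. By tameness and (A.8), each point $w=R^iw_j$ satisfies

$$|\psi(Rw)-\psi(w)|\le\frac{4\pi\varepsilon\log d}M+\frac{\pi^2\sqrt d}{2M^2}\le\frac1M.\tag{A.9}$$

So the sequences (4.2) decrease. This also holds for the reversed path, which traverses the same rotation orbits backwards. Bisection then outputs $j$ with probability $G_{j-1}-G_j$.

Equivalently, given the path so far, a bounce occurs at time $j<M$ with probability $1-e^{-\alpha_j}$, where

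$$\alpha_j=\frac1M+\frac{\psi(w_j)-\psi(w_{j-1})}2\in\Big[\frac1{2M},\frac3{2M}\Big].$$

The probability of more than $m$ bounces is at most $(3/2)^{m+1}/(m+1)!\le1/d$.

**Acceptance.** For $|B|\le m$, telescoping gives

$$Q(B\mid w_0)=\exp\Big(-\frac{M-1}M-\frac{\psi(w_{M-1})-\psi(w_0)}2\Big)\prod_{j\in B}(e^{\alpha_j}-1).$$

The reversed path has the corresponding formula, with $\alpha_j$ replaced by $\alpha_j'=1/M+(\psi(w_j)-\psi(w_{j+1}))/2$. The ratio in (4.3) therefore equals

$$\exp\Big(\frac{\psi(w_0)-\psi(w_1)+\psi(w_{M-1})-\psi(w_M)}2\Big)\prod_{j\in B}\frac{e^{\alpha_j'}-1}{e^{\alpha_j}-1}.$$

The first factor is at least $e^{-1/M}$, by (A.9).

A bounce reverses the sign of $p^T\nabla\psi$. So for $j\in B$, the first-order terms cancel in the Taylor expansion of $\psi(w_{j+1})-\psi(w_{j-1})$ about time $j$. By (A.8), $|\alpha_j-\alpha_j'|\le C\sqrt d/M^2$. The ratio is thus at least

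$$e^{-1/M}(1-C\sqrt d/M)^m\ge1-1/d.$$

**Size of the correction.** The map $R$ is an isometry with $R^M=-I$, and each bounce moves a tame point by at most $8\log d$. An accepted path from a good point therefore has $|e|\le8m\log d$.

All other outcomes together have probability at most $C/d$. Since $q^+$ and $q$ have the same law, $\mathrm E|e|^2\le4\mathrm E|q|^2\le Cd$. By Cauchy–Schwarz, these outcomes contribute at most $C$ to $\mathrm E|e|$. ∎

*Proof of Theorem 4.1.* Let $(x_k,v_k)$ be the state after $k$ steps. It has law $\pi_\phi\otimes\gamma$ for every $k$. We have $\mathrm E|\nabla V(y)|\le2\sqrt d$ and $h\sqrt d\ge c_0d^{1/4}/\sqrt{\log d}$. For large $d$, (4.1) and Lemma A.4 therefore give

$$\mathrm E|v_{k+1}-v_k|\le4h\sqrt d+C\log^2d\le5h\sqrt d.$$

Summing the position updates in (4.1),

$$\mathrm E|x_L-x_0-2Lhv_0|\le10L^2h^2\sqrt d.$$

Suppose $Lh\le c_0\le0.08$. Since $\mathrm E|v_0|\ge0.9\sqrt d$, we obtain $\mathrm E|x_L-x_0|\ge Lh\sqrt d$, and so $J\ge L^2h^2$.

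Finally take

$$L=\lfloor c_0/h\rfloor\wedge\lfloor n/(C\log^2d)\rfloor\ge1.$$

Then $N\le n$, and the definition of $h$ gives $L^2h^2\ge c\,\big(1\wedge n^2/(K^2\log^5d)\big)$. ∎
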